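# Lower Bounds for Blending Entrywise Steps With Conditional Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a low-rank matrix of event intensities leads to convex programs that combine a nuclear norm bound with entrywise nonnegativity. Hybrid algorithms handle the first through top singular vectors and the second through entrywise projections. Rank-based lower bounds do not limit these algorithms, because one entrywise step can produce a matrix of full rank. We determine their worst-case complexity in two models where entrywise steps are arbitrary and free. In exact arithmetic, $\Theta(1/\epsilon^2)$ singular vector computations are necessary and sufficient to bring both the objective error and the infeasibility below $\epsilon$. This lower bound assumes that the steps do not read indices and that the oracle uses a simple fixed tie-breaking rule. In finite precision, we allow indices, randomization and arbitrary vectors, and show that $\Omega(1/(b\,\epsilon^2\log^2(1/\epsilon)))$ vectors with $b$-bit coordinates are necessary. Both lower bounds hold for a linear loss, which a single oracle call would minimize if nonnegativity were dropped. We also derive consequences for the estimation of low-rank Hawkes processes.

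## 1 Introduction

Nuclear norm models scale to large matrices partly because linear minimization over the nuclear norm ball needs only a top singular pair. When the unknown entries are rates or probabilities, they must also be nonnegative. Du, Wang, He and Song [1] met this combination while fitting low-rank Hawkes processes to user activity, and noted that nonnegativity destroys the simple form of the linear minimization oracle (LMO). Their algorithm keeps two copies of the unknown matrix, tied by a quadratic penalty. One copy receives projected gradient steps, and the other receives conditional gradient steps. They state an $O(1/k)$ rate after $k$ calls to the LMO and propose the method for general convex losses.

That rate concerns a fixed penalty parameter, and no finite parameter makes the penalty exact (Section 2). Other methods that mix proximal steps with an LMO guarantee $O(1/\sqrt k)$ [3, 4], and support the optimality of this rate with Lan's lower bound [6]. That bound assumes that the output is a convex combination of the oracle's answers. A hybrid method need not obey this assumption: it can clip its iterates, multiply them entrywise, or copy the data into them.

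This leaves two questions: (1) *can entrywise steps reduce the worst-case number of singular vector computations*, and (2) *would randomization or better-chosen vectors change the answer?* We study linear minimization over the nonnegative part of the unit nuclear norm ball, and charge nothing for entrywise work. Our results are as follows.

- For exact-arithmetic methods that do not read indices, and an LMO with a fixed tie-breaking rule, the best worst-case error after $k$ calls is $\Theta(1/\sqrt k)$ (Theorems 1 and 3). No such method has a dimension-free $O(1/k)$ rate.
- For methods that record their non-entrywise computations with $b$-bit precision, $\Omega(1/(b\,\epsilon^2\log^2(1/\epsilon)))$ vectors are necessary, however they are chosen (Theorem 2). The hard instances have size polynomial in $1/\epsilon$.
- In the first model, we obtain lower bounds for the quadratic penalty formulation on a bounded domain and for the Hawkes objective of [1] (Corollaries 4 and 5).

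**Related Work.** The closest results are the conditional gradient lower bounds of Jaggi [5] and Lan [6], and a recent variant by Garber [7, Appendix A]. They rely on the sparsity or low rank of the output. Recent bounds for more general LMO methods [8, 9] choose the feasible set adversarially, whereas our set is fixed and known. Matrix-vector lower bounds [10, 11] let the algorithm see the input only through products, which excludes entrywise steps. We know of no earlier lower bound for the combination of operations used in [1] and, before it, by Mu et al. [2].

Our first instance borrows the parity gadget of Cai, Fürer and Immerman [12]. Treating an oracle call as singling out one row follows the individualization viewpoint in graph isomorphism [13]. Qian and Morris [14] use the related Weisfeiler–Leman framework to study which neural networks can represent solutions of semidefinite programs. Our second proof uses standard entropy inequalities. The $O(1/\sqrt k)$ upper rate is not new [3, 4, 15], and we include a short proof only to match our normalization.

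## 2 Background on Nonnegative Nuclear Norm Problems

For $m\times n$ matrices, let $\langle A,B\rangle$ be the average of $A_{ij}B_{ij}$. We write $\|A\|_2$, $\|A\|_*$ and $\|A\|_{\rm op}$ for the Frobenius, nuclear and spectral norms, **each divided by $\sqrt{mn}$**. This is only a change of scale. The all-ones matrix has norm one, and

$$\|A\|_{\rm op}\le\|A\|_2\le\|A\|_*,\qquad |\langle A,B\rangle|\le\|A\|_{\rm op}\|B\|_* .$$

Let $A_+$ and $A_-$ be the entrywise positive and negative parts, so that $A=A_+-A_-$.

Given a data matrix $C$, let $f(X)$ be the average of a convex loss $\ell(C_{ij},X_{ij})$. We consider

$$\mathrm{OPT}=\min\{f(X):\ X\ge0,\ \|X\|_*\le1\}.\tag{1}$$

Following [4], we call $Z$ an *$\epsilon$-solution* if $\|Z\|_*\le1$ and

$$\mathrm{err}(Z):=\max\{f(Z)-\mathrm{OPT},\ \|Z_-\|_2\}\le\epsilon .$$

Allowing this infeasibility only strengthens our lower bounds. The two-copy formulation of [1], applied to (1), is

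$$\min\{f(X)+\rho\|X-Z\|_2^2:\ X\ge0,\ \|Z\|_*\le1\}.\tag{2}$$

In the Hawkes model, each pair in an observed set $\mathcal O$ has a possibly empty set of events $\mathcal T_{ij}\subset[0,1]$. Its intensity is $I_{ij}(t)=\Lambda_{ij}+A_{ij}\sum_{t'\in\mathcal T_{ij},\,t'<t}\psi(t-t')$ for a bounded kernel $\psi\ge0$. The estimator of [1] minimizes

$$\Phi(\Lambda,A)=\frac1{|\mathcal O|}\sum_{(i,j)\in\mathcal O}\Big[\int_0^1I_{ij}(t)\,dt-\sum_{t\in\mathcal T_{ij}}\log I_{ij}(t)\Big]+\lambda\|\Lambda\|_*+\beta\|A\|_*\tag{3}$$

over $\Lambda,A\ge0$.

Theorem 1 of [1] asserts that replacing $\lambda\|\Lambda\|_*$ by $\lambda\|Z\|_*+\rho\|\Lambda-Z\|_2^2$, and likewise for $A$, preserves the optimal value once $\rho$ is large. This fails whenever $\lambda>0$ and the optimal $\Lambda$ is nonzero. Taking $Z=(1-s)\Lambda$ lowers the objective by $\lambda s\|\Lambda\|_*-\rho s^2\|\Lambda\|_2^2$, which is positive for small $s>0$. The question is therefore whether some other blend of the same operations attains the $O(1/k)$ rate.

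## 3 Hybrid Methods

This section defines our two models of computation and explains why rank does not measure progress in either.

### 3.1 Exact Arithmetic

A *hybrid method* keeps a list of $m\times n$ matrices, which initially contains $C$. Vectors $u\in\mathbb R^m$ and $v\in\mathbb R^n$ are stored as $u\mathbf 1^\top$ and $\mathbf 1v^\top$. The method may take the following steps in any order, and it outputs matrices from its list.

> 1. **Entrywise step (free).** Append the matrix with entries $h(M^1_{ij},\dots,M^s_{ij})$, where $M^1,\dots,M^s$ are on the list. The function $h$ is arbitrary and may depend on the whole instance, but it is the same for all $(i,j)$.
> 2. **Aggregation (free).** Apply one symmetric function, such as the sum, to every row or to every column of a listed matrix. Append the resulting vector.
> 3. **LMO call (unit cost).** Append a top singular pair $u,v$ of a listed matrix $M$.

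Since $h$ may depend on the instance, all scalars are free, including step sizes, line searches and $\mathrm{OPT}$ itself. So are gradients, entrywise proximal maps, momentum, and products of listed matrices with listed vectors. The algorithm of [1], started from constant matrices, is a hybrid method. So is that of [4] applied to (1) and started from zero.

The LMO breaks ties by the **coordinate rule**. Let $\Pi$ project onto the top left singular space of $M$, and let $i$ be the first index with $\Pi e_i\neq0$. The oracle returns $u\propto\Pi e_i$ and $v\propto M^\top u$, with $v=\mathbf 1$ if $M=0$. For $M\ne0$, this is the limit of power iteration started at $e_i$.

### 3.2 Finite Precision

An *$S$-bit method* consists of fixed functions $h_{ij}$ and an arbitrary map from the data $C$ to a transcript $\omega\in\{0,1\}^S$. Its output is

$$Z_{ij}=h_{ij}(C_{ij},\omega).$$

A randomized method is a distribution over such methods.

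This model covers any algorithm that performs entrywise operations, possibly exactly and with access to the indices, and rounds the results of all its other computations. Those results form the transcript. They may be singular vectors under any tie-breaking rule, Lanczos vectors, sketches, or vectors chosen with full knowledge of the optimum. On an $N\times N$ instance, $k$ vectors with $b$-bit coordinates use $S=kNb$ bits, where $N$ scalars count as one vector.

Some restriction on indices or on precision is unavoidable. With neither, a single weighted sum could encode all of a finitely valued data matrix.

### 3.3 Why Rank Arguments Fail

The usual hard instance has $C=I_{2k}$ and $f(X)=\frac12\|X-C\|_2^2$. Every matrix of rank at most $k$ has error at least $1/(8k)$. A hybrid method solves this instance without any call, by returning $C$. A hard instance for hybrid methods must have near-optimal solutions that remain out of reach even when each output entry can consult its own data entry.

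## 4 Oracle Complexity

We now state the results. Complete proofs are in the appendix. The letter $c$ denotes positive absolute constants.

### 4.1 Lower Bounds

**Theorem 1.** *For every $k\ge1$ there is a matrix $C$ with entries in $\{0,\pm1\}$, $O(k)$ rows and $2^{O(k)}$ columns, such that the following holds for $f=\langle C,\cdot\rangle$. If a hybrid method makes at most $k$ LMO calls under the coordinate rule and outputs $Z$ with $\|Z\|_*\le1$, then*

$$\mathrm{err}(Z)\ge c/\sqrt k .$$

**Theorem 2.** *For every sufficiently small $\epsilon>0$ there are $N=O(\epsilon^{-12})$ and a distribution over $N\times N$ matrices $C$ with $\|C\|_2\le1$, such that the following holds for $f=\langle C,\cdot\rangle$. Every randomized $S$-bit method with*

$$S\le\frac{cN}{\epsilon^2\log^2(1/\epsilon)}$$

*outputs an $\epsilon$-solution with probability at most $1/10$.*

**Remark.** In both theorems the loss has zero curvature and a gradient of norm at most one. Without the constraint $X\ge0$, one LMO call would solve the problem exactly. The whole cost is thus due to nonnegativity. As usual in oracle complexity, the instance depends on the budget, so the theorems do not exclude faster rates with dimension-dependent constants.

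### 4.2 A Matching Algorithm

Algorithm 1 is a single-loop method in the spirit of level conditional gradient [15]. It maintains a lower bound $\kappa$ on $\mathrm{OPT}$, and each iteration uses one LMO call and entrywise steps.

> **Algorithm 1: Conditional gradient with a rising level**
>
> Set $Z=0$ and $\kappa=f(0)-1$. For $t=1,\dots,k$:
> 1. Set $a=(f(Z)-\kappa)_+$.
> 2. Find a rank-one $Q$ minimizing $\langle a\nabla f(Z)-Z_-,\,Q\rangle$ over $\|Q\|_*\le1$.
> 3. Set $l=f(Z)+\langle\nabla f(Z),Q-Z\rangle$.
> 4. If $a>0$, replace $\kappa$ by $\max\{\kappa,\ l-\langle Z_-,Q\rangle/a\}$.
> 5. Replace $Z$ by $(1-1/t)Z+Q/t$.

**Theorem 3.** *Let $f$ be convex, and suppose that on the unit nuclear norm ball $\|\nabla f\|_2\le1$ and $\nabla f$ is $1$-Lipschitz in $\|\cdot\|_2$. Under any tie-breaking rule, Algorithm 1 returns a $(9/\sqrt k)$-solution.*

**Remark.** Theorem 1 is therefore tight up to a constant. Theorem 2 is tight up to logarithms. To see this, write each $Q$ as $uv^\top$, where $u$ and $v$ have mean square one, and round their coordinates toward zero to multiples of $\epsilon$. The output stays in the ball and moves by at most $2\epsilon$ in $\|\cdot\|_2$. Hence $O(N\epsilon^{-2}\log(N/\epsilon))$ bits suffice.

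### 4.3 Consequences for Low Rank Hawkes Processes

Both corollaries concern hybrid methods that make at most $k$ LMO calls under the coordinate rule.

**Corollary 4.** *For every $k\ge1$ and $\rho>0$ there is $C$ with $\|C\|_2\le1$ such that, for $f=\langle C,\cdot\rangle$, every feasible pair $(X,Z)$ computed by such a method is suboptimal in (2) by at least $c\min\{\rho/k,\ 1/\sqrt k\}$.*

**Corollary 5.** *For every $k\ge1$ there are event data, with at most one event per observed pair, and $\lambda>0$ such that the following holds for every $\beta\ge0$. Every minimizer of (3) has $\|\Lambda\|_*=O(\sqrt k)$, and every pair $\Lambda,A\ge0$ computed by such a method has $\Phi(\Lambda,A)\ge\min\Phi+c$.*

By Corollary 4, the term of order $\rho/k$ in the analysis of [1] is optimal for (2) when $\rho\le\sqrt k$. By Corollary 5, fitting the likelihood to a small constant accuracy can take $\Omega(D^2)$ calls when the optimum has nuclear norm at most $D$.

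## 5 Hard Instances

Both instances start from a structured matrix $\sigma$ and erase half of the entries. They have the form

$$4C=(1+\eta)(\alpha-\sigma),\tag{4}$$

where $\alpha>0$ is a scalar, $\eta$ is a sign matrix, and the product is entrywise. A good solution is a multiple of $\sigma$, shifted to be nonnegative.

The matrix $\eta(\alpha-\sigma)$ will have small spectral norm. On the nuclear norm ball, we may therefore replace $1+\eta$ by $1-\eta$ at little cost. This moves the loss onto the erased entries, where $C_{ij}=0$ and an entrywise step has no data value to exploit.

### 5.1 A Parity Instance

Let $(V,E)$ be a $3$-edge-connected cubic graph on $q$ vertices in which every set $U$ of at most $q/2$ vertices has at least $\varphi|U|$ outgoing edges. For an absolute constant $\varphi\in(0,1]$, a random cubic graph has both properties with probability tending to one [16, 17]. Such graphs thus exist for all large even $q$. Let $r$ be a large absolute constant, fixed in Lemma 7. Write the cycle space multiplicatively:

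$$Y=\Big\{y\in\{\pm1\}^E:\ \prod_{e\ni v}y_e=1\text{ for all }v\in V\Big\}.$$

**Columns** are the elements $j=(y,\xi)$ of the group $G=Y\times\{\pm1\}^{V\times[r]}$.

**Rows** are the tuples $i=(v,t,a,s)$, where $v\in V$, $t\in[r]$, $s\in\{\pm1\}$, and $a$ assigns signs with product one to the three edges at $v$.

**Entries** are given by (4) with

$$\alpha=1,\qquad \sigma_{ij}=\sum_{e\ni v}z_e\ \text{ for }z_e=a_ey_e,\qquad \eta_{ij}=s\,\xi_{v,t}.$$

At a uniformly random entry, the triple $z$ is uniform on the four sign patterns with product one, and $\eta$ is an independent uniform sign. So $\sigma$ equals $3$ with probability $1/4$ and $-1$ otherwise, and $C_{ij}\in\{0,\pm1\}$.

The matrix $\sigma$ is a sum of $3q/2$ rank-one matrices, one per edge, each of norm $\sqrt{2/q}$. Hence $B=1+\sigma$ satisfies

$$B\ge0,\qquad \langle C,B\rangle=-\tfrac12,\qquad \|B\|_*\le R:=1+3\sqrt{q/2}.\tag{5}$$

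The parity constraint is what lets a shift of $1$ make a sum of three signs nonnegative. A method can profit from this only at vertices where it has learned all three signs.

### 5.2 A Random Instance

For a large integer $d$, set

$$N=d^6,\qquad K=\sqrt{6\ln N},\qquad \alpha=\frac1{8K},\qquad \delta=\frac{\alpha^2}{6\ln d}.$$

Write $x\cdot y$ and $|x|$ for the ordinary inner product and norm in $\mathbb R^d$. Fix $g_1,\dots,g_N\in\{\pm1\}^d$ with the following two properties. Their existence is shown in the appendix.

- **(R1)** For all $x$, we have $\frac12|x|^2\le\frac1N\sum_i(g_i\cdot x)^2\le2|x|^2$.
- **(R2)** Uniformly over $|x|^2\le\delta d$, the fraction of $i$ with $g_i\cdot x>\alpha\sqrt d$ is $O(d^{-5/2})$.

Draw $y_1,\dots,y_N\in\{\pm1\}^d$ and the signs $\eta_{ij}$ independently and uniformly. Define $C$ by (4) with $\sigma_{ij}=g_i\cdot y_j/\sqrt d$. Property (R1) gives $\frac12\le\|\sigma\|_2^2\le2$, so $\|C\|_2\le1$ always.

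## 6 Conclusions

Over the nonnegative nuclear norm ball, free entrywise steps do not improve the worst-case rate $1/\sqrt k$. This holds up to constants for index-free exact methods under the coordinate rule, and up to logarithms and the word length for arbitrary finite-precision methods. Our bounds count vectors. They leave open the optimal number of matrix-vector products, since one LMO call may require many of them.

## 7 Appendix

### 7.1 Proof of Theorem 1

We use the instance of Section 5.1. An element $(y',\xi')\in G$ acts on columns by multiplication, and on rows by

$$(v,t,a,s)\mapsto\big(v,\ t,\ (a_ey'_e)_{e\ni v},\ s\,\xi'_{v,t}\big).$$

The simultaneous action preserves $z$ and $\eta$, and hence $C$. For a subgroup $H$, let $\mathcal X_H$ be the set of matrices $M$ such that $M_{ij}$ is a function of $C_{ij}$ and the two orbits $Hi$ and $Hj$.

**Lemma 6.** *After at most $k$ LMO calls under the coordinate rule, all listed matrices lie in $\mathcal X_H$, where $H$ is the pointwise stabilizer in $G$ of at most $k$ rows.*

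*Proof.* Initially the claim holds with $H=G$. Entrywise steps preserve $\mathcal X_H$. Every $M\in\mathcal X_H$ satisfies $M_{gi,gj}=M_{ij}$ for $g\in H$. Rows in the same orbit are therefore permutations of each other, as are columns, and aggregation also preserves $\mathcal X_H$.

Now suppose the LMO is called on $M\in\mathcal X_H$. The row action of $H$ commutes with $MM^\top$, and hence with $\Pi$. Let $H'$ be the stabilizer in $H$ of the row $i$ selected by the rule. Then $H'$ fixes $\Pi e_i$ and $M^\top\Pi e_i$, as well as $\mathbf 1$. Both returned vectors are constant on $H'$-orbits, so they lie in $\mathcal X_{H'}$. Finally, $\mathcal X_H\subseteq\mathcal X_{H'}$. $\square$

**Lemma 7.** *There are absolute constants $r$, $q_0$ and $\gamma\in(0,1)$ such that, if $q\ge\max\{8k,q_0\}$ and $H$ is the pointwise stabilizer of at most $k$ rows, then every $Z\in\mathcal X_H$ satisfies*

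$$\langle C,Z\rangle\ge-\frac{1-\gamma}{2R}\|Z\|_*-\|Z_-\|_2.\tag{6}$$

*Proof.* **Step 1: few vertices are fully revealed.** Fixing the row $(v,t,a,s)$ means that $\xi_{v,t}=1$ and that $y_e=1$ for the three edges at $v$. The latter conditions have rank at most two on $Y$. Thus $H=Y_0\times\Xi_0$, where $Y_0\subseteq Y$ has dimension at least $q/2+1-2k$ over $\mathbb F_2$. Let

$$U=\{v:\ y_e=1\text{ for all }e\ni v\text{ and all }y\in Y_0\}.$$

The group $Y_0$ lies in the cycle space of the graph induced on $V\setminus U$. If $U\ne\emptyset$, each component of that graph has at least two outgoing edges. A component with $p$ vertices then has at most $(3p-2)/2$ edges, so its cycle space has dimension at most $p/2$. Hence $q/2+1-2k\le(q-|U|)/2$. In all cases, $|U|\le4k\le q/2$.

**Step 2: a certificate on the revealed vertices.** Every $U'\subseteq U$ has at least $\varphi|U'|$ outgoing edges. By the max-flow min-cut theorem, each vertex of $U$ can send $\varphi$ units to $V\setminus U$ through edges of unit capacity. So there are numbers $o_{v,e}\in[-1,1]$ with $o_{v,e}=-o_{v',e}$ for $e=\{v,v'\}$, and with $\sum_{e\ni v}o_{v,e}=\varphi$ for $v\in U$. Define

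$$w_{v,e}=\frac23\cdot\frac{1+\varphi\,o_{v,e}/3}{1+\varphi^2/9}\ \ge0 .$$

Then

$$\sum_{e\ni v}w_{v,e}=2\quad(v\in U),\qquad w_{v,e}^2+w_{v',e}^2\le\frac{8/9}{1+\varphi^2/9}\quad(e=\{v,v'\}).$$

Let $W_{ij}=\sum_{e\ni v}w_{v,e}z_e$ on rows with $v\in U$, and let $W_{ij}=0$ on the other rows. On rows with $v\in U$,

$$0\le1-\sigma+W\le4.\tag{7}$$

Indeed, the expression vanishes when $z=(1,1,1)$. Otherwise it equals $2+W$, and $|W|\le2$.

We can write $W_{ij}=\sum_eL_e(i)\,y_e$, where $L_e(i)=w_{v,e}a_e$ if $v\in e\cap U$ and $L_e(i)=0$ otherwise. The vectors $L_e$ are orthogonal, because distinct coordinates of $a$ are uncorrelated. The functions $y_e$ are orthonormal under the uniform measure on $Y$: for $e\ne e'$, the character $y_ey_{e'}$ is trivial on the cycle space only if $\{e,e'\}$ is an edge cut. So $\|W\|_{\rm op}$ is the largest root mean square of an $L_e$, and

$$\|W\|_{\rm op}\le\sqrt{\frac{8/9}{q(1+\varphi^2/9)}}=\frac{1}{\sqrt{1+\varphi^2/9}}\cdot\frac2{R-1}.\tag{8}$$

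**Step 3: moving the remaining loss to the erased entries.** Write $4C=P-W+\tau$, where

$$(P,\tau)=\begin{cases}\big(1-\sigma+W,\ \ \eta(1-\sigma)\big)&\text{on rows with }v\in U,\\ \big((1-\eta)(1-\sigma),\ \ 2\eta(1-\sigma)\big)&\text{on rows with }v\notin U.\end{cases}$$

Group the rows into $qr$ equal blocks indexed by $(v,t)$. Each row of $\tau$ in block $(v,t)$ is $\xi_{v,t}$ times a function of $y$. Rows in different blocks are therefore orthogonal, and $\|\tau\|_{\rm op}$ is the largest spectral norm of a block. Since $|\tau_{ij}|\le4$,

$$\|\tau\|_{\rm op}\le4/\sqrt{qr}.\tag{9}$$

We claim that $\langle P,Z_+\rangle\ge0$. Rows with $v\in U$ contribute a nonnegative amount by (7). Fix a row with $v\notin U$ and one $H$-orbit of columns. On this orbit, $P_{ij}$ vanishes unless $\eta_{ij}=-1$. At all such entries $C_{ij}=0$, so $Z_{ij}$ takes a single value.

Because $H$ is a product, $y$ and $\xi$ are independent on the orbit. The contribution is therefore a nonnegative multiple of the average of $1-\sigma$ over the orbit. As $v\notin U$, the triple $z$ is uniform on a coset containing two or four patterns. At most half of them have $\sigma=3$, and the others have $\sigma=-1$. The average of $1-\sigma$ is thus nonnegative, which proves the claim.

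**Step 4: conclusion.** Since $|P_{ij}|\le4$ everywhere,

$$\langle4C,Z\rangle\ge-4\|Z_-\|_2-\big(\|W\|_{\rm op}+\|\tau\|_{\rm op}\big)\|Z\|_* .$$

Define $\gamma$ by $1-2\gamma=(1+\varphi^2/9)^{-1/2}$. By (8) and (9), for sufficiently large absolute constants $r$ and $q_0$, the sum of the two spectral norms is at most $2(1-\gamma)/R$. This gives (6). $\square$

*Proof of Theorem 1.* Take $q=\max\{8k,q_0\}$ with $q_0$ even. The instance has $8qr=O(k)$ rows and $2^{q/2+1+qr}$ columns, and $R=O(\sqrt k)$. By (5), $B/R$ is feasible, so $\mathrm{OPT}\le-1/(2R)$. By Lemmas 6 and 7, every output with $\|Z\|_*\le1$ satisfies

$$f(Z)-\mathrm{OPT}+\|Z_-\|_2\ge\frac{\gamma}{2R}.$$

Hence $\mathrm{err}(Z)\ge\gamma/(4R)$. $\square$

### 7.2 Proof of Theorem 2

*Proof.* Use the instance of Section 5.2 with $d=\lfloor(1000\epsilon)^{-2}\rfloor$, so that $\epsilon\le0.001/\sqrt d$. Asymptotic notation refers to $d\to\infty$ and is uniform over methods.

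**Step 1: the rows exist.** Draw the $g_i$ independently and uniformly. The squared entries of $\frac1N\sum_ig_ig_i^\top-I$ have expected sum at most $d^2/N$, so (R1) holds with probability $1-o(1)$.

For a fixed $x$ with $|x|^2\le\delta d$, Hoeffding's inequality gives $\Pr(g_i\cdot x>\alpha\sqrt d)\le e^{-\alpha^2/(2\delta)}=d^{-3}$. For a class of sets of VC dimension $\nu$, the expected largest difference between empirical and true probabilities on $N$ samples is $O(\sqrt{\nu/N})$ [18]. Halfspaces have $\nu=d+1$. By Markov's inequality, (R2) holds with probability at least $1/2$. So both properties can hold together.

**Step 2: the optimum is low.** By Hoeffding's inequality and a union bound, $\sigma+K\ge0$ with probability at least $1-1/N$. Since $\sigma$ has rank at most $d$, we have $\|\sigma+K\|_*\le\sqrt{2d}+K\le2\sqrt d$. Also,

$$\langle4C,\sigma+K\rangle=\alpha K-\|\sigma\|_2^2+(\alpha-K)\langle1,\sigma\rangle+\langle\eta,(\alpha-\sigma)(\sigma+K)\rangle .$$

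The first two terms sum to at most $-3/8$. The last two have mean zero and variances $O(K^2/N)$ and $O(d^2/N^2)$. So the right side is at most $-1/4$ with probability $1-o(1)$, and the event

$$\mathcal E=\{4\,\mathrm{OPT}\le-1/(8\sqrt d)\}$$

has probability $1-o(1)$.

**Step 3: the transcript reveals little.** By averaging, it suffices to treat deterministic methods. Add one bit to $\omega$ recording whether the output is an $\epsilon$-solution, and replace the output by zero when it is not. We then always have $\|Z\|_*\le1$ and $\|Z_-\|_2\le\epsilon$. Since $\delta=\Theta(1/\log^2d)$, a small enough $c$ ensures that

$$2(S+1)\ln2\le10^{-12}\delta dN .$$

Let $y=(y_1,\dots,y_N)$, $\mu_j=\mathbb E[y_j\mid\omega]$ and $\theta_{ij}=\mathbb E[\eta_{ij}\mid\omega,y]$. A sign with mean $x$ has entropy at most $\ln2-x^2/2$. Conditioning on $\omega$ lowers a joint entropy by at most $(S+1)\ln2$. Subadditivity of conditional entropy, applied to $y$ and then to $\eta$ given $y$, yields

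$$\sum_j\mathbb E|\mu_j|^2\le10^{-12}\delta dN,\qquad\sum_{i,j}\mathbb E\,\theta_{ij}^2\le dN.\tag{10}$$

The set $J=\{j:|\mu_j|^2>\delta d\}$ is determined by $\omega$, and $\mathbb E|J|/N\le10^{-12}$.

**Step 4: decomposition.** Let $\sigma_J$ agree with $\sigma$ on the columns in $J$ and vanish elsewhere. Write $4C=P-\sigma_J+\tau$, where

$$(P,\tau)=\begin{cases}\big(\alpha,\ \ \eta(\alpha-\sigma)\big)&\text{on columns in }J,\\ \big((1-\eta)(\alpha-\sigma),\ \ 2\eta(\alpha-\sigma)\big)&\text{on the other columns.}\end{cases}$$

Given $y$, the matrix $M=\eta(\alpha-\sigma)$ has independent centered entries bounded by $2\sqrt d$. Therefore

$$\mathbb E\|M\|_{\rm op}^4\le N^{-4}\,\mathbb E\operatorname{tr}\big[(MM^\top)^2\big]\le32d^2/N.$$

The matrix $\tau$ is obtained from $M$ by doubling some columns, so $\|\tau\|_{\rm op}\le2\|M\|_{\rm op}$ and

$$\mathbb E\|\tau\|_{\rm op}=O(1/d).\tag{11}$$

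Next let $F=\max_{|x|=1}\frac1N\sum_j(x\cdot y_j)^4$. For each unit $x$, $\mathbb E(x\cdot y_j)^4\le3$. The tensor $\frac1N\sum_jy_j^{\otimes4}$ has expected Euclidean distance at most $d^2/\sqrt N$ from its mean. Hence $\mathbb EF\le4$. By (R1) and the Cauchy–Schwarz inequality,

$$\|\sigma_J\|_{\rm op}^2\le\frac2d\max_{|x|=1}\frac1N\sum_{j\in J}(x\cdot y_j)^2\le\frac2d\sqrt{\frac{|J|}N\,F}.$$

Taking expectations and applying Cauchy–Schwarz again gives

$$\mathbb E\|\sigma_J\|_{\rm op}\le0.002/\sqrt d.\tag{12}$$

**Step 5: the erased entries yield almost no gain.** Define two matrices determined by $\omega$:

$$\bar\sigma_{ij}=\mathbb E[\sigma_{ij}\mid\omega]=\frac{g_i\cdot\mu_j}{\sqrt d},\qquad \sigma'_{ij}=\mathbb E[\sigma_{ij}\mid\omega,\ \eta_{ij}=-1].$$

Set $\sigma'_{ij}=\bar\sigma_{ij}$ if the conditioning event has probability zero. All entries of $\sigma$, $\bar\sigma$ and $\sigma'$ are at most $\sqrt d$ in absolute value. Put $\bar\theta_{ij}=\mathbb E[\,|\theta_{ij}|\mid\omega]$. We have

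$$\mathbb E[1-\eta_{ij}\mid\omega]\,(\sigma'_{ij}-\bar\sigma_{ij})=-\mathbb E[\theta_{ij}(\sigma_{ij}-\bar\sigma_{ij})\mid\omega].$$

The right side is at most $2\sqrt d\,\bar\theta_{ij}$ in absolute value. If $\bar\theta_{ij}\le1/2$, the first factor on the left is at least $1/2$, so

$$|\sigma'_{ij}-\bar\sigma_{ij}|\le4\sqrt d\,\bar\theta_{ij}.$$

If $\bar\theta_{ij}>1/2$, this bound is trivial. By (10), $\mathbb E\|\sigma'-\bar\sigma\|_2^2\le16d^2/N$.

For $j\notin J$, property (R2) shows that the average of $(\bar\sigma_{ij}-\alpha)_+^2$ over $i$ is at most $d\cdot O(d^{-5/2})$. Thus the matrix $\Delta_{ij}=(\sigma'_{ij}-\alpha)_+\mathbf 1[j\notin J]$ satisfies $\mathbb E\|\Delta\|_2^2=O(d^{-3/2})$.

When $\eta_{ij}=-1$, we have $C_{ij}=0$, so $Z_{ij}=h_{ij}(0,\omega)$ is determined by $\omega$. For $j\notin J$, it follows that

$$\mathbb E[P_{ij}(Z_+)_{ij}\mid\omega]=(\alpha-\sigma'_{ij})\,\mathbb E[(1-\eta_{ij})(Z_+)_{ij}\mid\omega]\ge-2\Delta_{ij}\,\mathbb E[(Z_+)_{ij}\mid\omega].$$

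On the columns in $J$ we have $P\ge0$. Since $\|Z_+\|_2\le\|Z\|_*\le1$,

$$\mathbb E\langle P,Z_+\rangle\ge-2\,\mathbb E\|\Delta\|_2\ge-O(d^{-3/4}).\tag{13}$$

**Step 6: conclusion.** We have $\|P\|_2\le2(\alpha+\|\sigma\|_2)\le4$, so $\langle P,Z_-\rangle\le4\epsilon$. Together with (11)–(13), this gives

$$\mathbb E\langle4C,Z\rangle\ge-0.007/\sqrt d$$

for large $d$. On the other hand, $\langle4C,Z\rangle\le4\epsilon$ always, because $\mathrm{OPT}\le0$. When the method succeeds and $\mathcal E$ holds, $\langle4C,Z\rangle\le4\epsilon-1/(8\sqrt d)$. If $p$ is the probability of this joint event, then $-0.007\le0.004-p/8$, so $p\le0.088$. The success probability is at most $0.088+o(1)\le1/10$. $\square$

### 7.3 Proof of Theorem 3

*Proof.* Let $X^*$ solve (1). Initially $\kappa=f(0)-1\le\mathrm{OPT}$. Consider iteration $t$, and mark updated quantities with a prime. The choice of $Q$, convexity, and $X^*\ge0$ give

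$$al-\langle Z_-,Q\rangle\le af(X^*)-\langle Z_-,X^*\rangle\le a\,\mathrm{OPT}.$$

Hence $\kappa\le\kappa'\le\mathrm{OPT}$. Whether or not $a=0$, we also have

$$a(l-\kappa')-\langle Z_-,Q\rangle\le0.\tag{14}$$

Let $x_{t-1}=(a,Z_-)$ be the residual before the iteration, and let $p=(l-\kappa',-Q)$. We use the product inner product on such pairs. Inequality (14) says that $\langle x_{t-1},p\rangle\le0$. Since $|l-f(0)|\le3$ and $f(0)-1\le\kappa'\le f(0)$, we have $\|p\|^2\le17$.

Smoothness and $\|Q-Z\|_2\le2$ yield

$$f(Z')-\kappa'\le\Big(1-\frac1t\Big)a+\frac{l-\kappa'}t+\frac2{t^2}.$$

Entrywise, $-Z'\le(1-1/t)Z_--Q/t$. Taking positive parts and norms, we get

$$t\|x_t\|\le\sqrt{(t-1)^2\|x_{t-1}\|^2+17}+2/t .$$

By induction, $k\|x_k\|\le\sqrt{17k}+2\sum_{t\le k}1/t\le9\sqrt k$. The iterates stay in the ball, and $\kappa\le\mathrm{OPT}$ gives $\mathrm{err}(Z)\le\|x_k\|$. $\square$

### 7.4 Proofs of the Corollaries

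Both proofs use the instance of Theorem 1, for which $R=\Theta(\sqrt k)$.

*Proof of Corollary 4.* Put $\rho_0=4R/\gamma$ and $x=\|X-Z\|_2$. Since $X\ge0$, we have $\|Z_-\|_2\le x$. By (6) and $\|C\|_2\le1$,

$$\langle C,X\rangle+\rho x^2\ge-\frac{1-\gamma}{2R}-2x+\rho x^2\ge-\frac{1-\gamma}{2R}-\frac1\rho .$$

The pair $X=Z=B/R$ has value $-1/(2R)$. For $\rho\ge\rho_0$, the gap is therefore at least $1/\rho_0$. For $\rho<\rho_0$, replace $C$ by $(\rho/\rho_0)C$. The objective becomes $\rho/\rho_0$ times the one with parameter $\rho_0$, so the gap is at least $\rho/\rho_0^2$. $\square$

*Proof of Corollary 5.* Let $\mathcal O=\{(i,j):C_{ij}\ne0\}$ and $\lambda=1/(2R)$. Give each pair with $C_{ij}=-1$ one event at time $1/2$, and each pair with $C_{ij}=1$ no event. The event data are then encoded entrywise by $C$. No event has a predecessor, so $\Phi(\Lambda,A)\ge\Phi(\Lambda,0)$.

Let $\Lambda\ge0$ be computed by the method. We may assume that $\Phi(\Lambda,0)$ is finite. Let $a$ be the average of $\Lambda$ over $\mathcal O$, let $g$ be its average over the pairs with an event, and put $\nu=\|\Lambda\|_*/R$ and $s=a+\nu/2$. A quarter of the observed pairs have an event. Hence $g\le4a$, and Jensen's inequality gives

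$$\Phi(\Lambda,0)\ge s-\tfrac14\log g .$$

Since $\langle C,\Lambda\rangle=a/2-g/4$, inequality (6) gives $g\le2a+2(1-\gamma)\nu$. Combine the bounds $g\le 4a$ and $g\le2a+2(1-\gamma)\nu$ with weights $(1-\gamma)/3$ and $(2+\gamma)/3$:

$$g\le\tfrac83\big(1-\tfrac\gamma4\big)a+\tfrac83\big(1+\tfrac\gamma2\big)(1-\gamma)\tfrac\nu2\le\tfrac83\big(1-\tfrac\gamma4\big)s .$$

The matrix $B$ has average $1$ on $\mathcal O$ and equals $4$ at every pair with an event. By (5),

$$\Phi\big(\tfrac{2s}3B,\,0\big)\le s-\tfrac14\log\tfrac{8s}3 .$$

It follows that $\Phi(\Lambda,A)-\min\Phi\ge-\frac14\log(1-\gamma/4)\ge\gamma/16$.

Finally, suppose $(\Lambda,A)$ minimizes $\Phi$, and define $s$ for this $\Lambda$ as above. The function $t\mapsto\Phi(t\Lambda,0)$ equals $ts-\frac14\log t$ plus a constant, and it is minimized at $t=1$. Hence $s=1/4$, which gives $\|\Lambda\|_*\le R/2=O(\sqrt k)$. $\square$
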